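# On the Convergence of Good-Turing Estimators at All Sample Sizes Simultaneously

Claude

*Autonomous unpublished manuscript*

## Abstract

The Good-Turing estimator $G_k$ estimates the total probability $M_k$ of the words seen exactly $k$ times in $m$ independent draws. McAllester and Schapire gave a distribution-free confidence interval for $M_k$ at a sample size fixed in advance. Here we give intervals that hold at all sample sizes at once. For $k\ge1$ and $\delta\le1/3$, with probability at least $1-\delta$, every $m$ satisfies
$$|G_k-M_k|\le \sigma_k\frac{\sqrt{2\ell}+O(1)}{\sqrt m}+O\Big(\frac{k\ell}{m}\Big),\qquad \ell=\ln\frac{\sqrt{k+1}}{\delta},$$
where $\sigma_k$ is an explicit constant of order $k^{1/4}$. No factor $\ln m$ or $\ln\ln m$ appears. For this estimator the first term is optimal up to the additive $O(1)$. For the missing mass, $k=0$, we show that no estimator can avoid an iterated logarithm, and that Good-Turing attains its best possible coefficient.

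## 1 INTRODUCTION

The Good-Turing estimators [7] answer a basic question about a sample of words: how likely is the next word to be one that has so far been seen exactly $k$ times? They are often recomputed as a corpus grows, and their values may be used to decide when to stop collecting data. A confidence interval proved for a fixed sample size does not cover such use.

McAllester and Schapire [14] proved the first distribution-free convergence rate. For a fixed sample size $m\ge2k$, their main theorem bounds the error, with probability $1-\delta$, by
$$O\Big((k+\ln(m/\delta))\sqrt{\ln(1/\delta)/m}\Big).$$
Drukh and Mansour [5] improved this to order $k^{1/4}/\sqrt m+k/m$, up to logarithmic factors. Sharper inequalities for the missing mass and the occupancy counts appear in [2, 13].

The mean squared error is also well understood. Painsky [15] bounded it for general $k$. Acharya et al. [1] showed that its worst case for $k=0$ is asymptotically $0.608\ldots/m$. Yi and You proved that this constant is minimax [18]. They also found the minimax order for every $k$, showing that smoothing improves on Good-Turing once $k$ is much larger than $\ln m$ [17].

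These results concern one sample size at a time. For growing samples there are functional limit theorems [3] and laws of the iterated logarithm [9], but these are asymptotic and assume regularly varying word probabilities. A union bound makes a fixed-size interval valid for all $m$, at the cost of replacing $\ln(1/\delta)$ by a multiple of $\ln(m/\delta)$. The theory of confidence sequences [4, 8] suggests that the true cost is an additive $\ln\ln m$, as it is for a sample mean.

In this paper we determine that cost. For $k\ge1$ it does not grow with $m$ at all. To leading order, watching the estimator forever costs the same as a union bound over $\sqrt{k+1}$ sample sizes. The reason is that a word matters to $G_k-M_k$ only while its count is near $k$, so no distribution can keep the variance large at many scales. For $k=0$, very rare words matter for an arbitrarily long time, and a term $\sqrt{\ln\ln m/(2m)}$ appears.

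We also prove lower bounds. The leading term of our interval is optimal for Good-Turing, including its constant. For $k\ge1$ the whole bound is optimal up to a universal factor, provided $\delta$ is below, and $m/k$ is above, a universal constant. The iterated logarithm for $k=0$ is necessary for every estimator. We do not compute the universal constants in the lower-order terms.

## 2 THE GOOD-TURING ESTIMATORS

Let $P$ be an unknown distribution on a countable vocabulary $V$, giving probability $P_w$ to word $w$. Let $S$ be an infinite sequence of independent draws from $P$. Following [14], we write $\forall^\delta S\ \Phi[S]$ when $\Phi[S]$ has probability at least $1-\delta$.

Let $S_k(m)$ be the set of words occurring exactly $k$ times among the first $m$ draws. Throughout, $K=k+1$. We define
$$M_k(m)=\sum_{w\in S_k(m)}P_w,\qquad G_k(m)=\frac{K\,|S_K(m)|}{m}.$$
Both lie in $[0,1]$. In [14] the denominator is $m-k$. For $m\ge 2k$ this changes $G_k$ by at most $2k/m$, which our upper bounds absorb.

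The letters $C$ and $c$ denote positive universal constants that may change from line to line. We always take $0<\delta\le1/3$ and write
$$\ell=\ln(\sqrt K/\delta)\ge1 .$$
Let $\pi_j(\lambda)=e^{-\lambda}\lambda^j/j!$ and $\pi=\pi_k$. Then $K\pi_K(\lambda)=\lambda\pi(\lambda)$. Stirling's formula gives $\pi_j(\lambda)\le(j+1)^{-1/2}$ and $\pi_K(K)\ge1/(e\sqrt K)$. The constant in our bounds is defined by
$$\sigma_k^2=\max_{\lambda\ge0}g(\lambda),\qquad g(\lambda)=(K+\lambda)\pi(\lambda)-\pi(\lambda)^2 .$$
In particular, $\sigma_0^2=0.608\ldots$ is the constant of [1, 18].

We use the Poisson embedding of Karlin [11]. Let $N(t)$ be a unit-rate Poisson process independent of $S$, and reveal one draw at each arrival. The counts $N_w(t)$ of the words are then independent Poisson processes with rates $P_w$. Every sample size occurs as some $N(t)$. Put
$$F(t)=|S_K(N(t))|,\qquad U(t)=M_k(N(t)),\qquad \mu(t)=\mathbf E\,U(t)=\sum_wP_w\pi(tP_w).$$
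A tilde denotes subtraction of the mean. Since $K\,\mathbf E F(t)=t\mu(t)$, for $m=N(t)\ge1$ we have
$$m\,(G_k(m)-M_k(m))=K\tilde F(t)-\mu(t)\tilde N(t)-N(t)\tilde U(t).\tag{1}$$
Replacing the factor $N(t)$ in the last term by $t$ gives a sum of independent centered variables,
$$Z(t)=K\tilde F(t)-\mu(t)\tilde N(t)-t\tilde U(t)=\sum_w\big[Y_w(t)-\mu(t)\tilde N_w(t)\big],$$
where $Y_w(t)=K\mathbf 1\{N_w(t)=K\}-tP_w\mathbf 1\{N_w(t)=k\}$. We begin with its variance. For $k=0$, the maximization below appears in [18].

**Lemma 1** *We have $\operatorname{Var}Z(t)=t\,v(t)$, where*
$$v(t)=\sum_wP_w(K+tP_w)\pi(tP_w)-\mu(t)^2\le\sigma_k^2 .$$
*Moreover, $\sqrt K/e\le\sigma_k^2\le2\sqrt K$. For $k\ge1$, any maximizer $\lambda_*$ of $g$ lies in $(k,k+1)$.*

**Proof:** With $\lambda=tP_w$, we have $\mathbf EY_w^2=\lambda(K+\lambda)\pi(\lambda)$ and $\operatorname{Cov}(Y_w,N_w)=\lambda\pi(\lambda)$. Summing over words gives the variance.

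The function $g$ vanishes at $0$ and at infinity, so $\lambda_*$ is a stationary point. With $a=\pi(\lambda_*)$, this says
$$(\lambda_*-k)(K+\lambda_*-2a)=\lambda_* .$$
The second factor equals $1$ if $k=0$. It exceeds $\lambda_*$ if $k\ge1$, which gives $k<\lambda_*<k+1$.

In both cases $f(\lambda)=(K+\lambda-2a)\pi(\lambda)$ is positive and stationary at $\lambda_*$. It is log-concave on the interval where it is positive, so $\lambda_*$ maximizes it. Using $-\mu^2\le a^2-2a\mu$, we get
$$v(t)\le\sum_wP_wf(tP_w)+a^2\le f(\lambda_*)+a^2=\sigma_k^2 .$$
Finally, $g\le K\pi+K\pi_K\le2\sqrt K$ and $g(K)\ge K\pi_K(K)\ge\sqrt K/e$. ∎

## 3 CONVERGENCE AT ALL SAMPLE SIZES

Define
$$R(m,y)=\frac{Ky}{m\,\ln\!\big(e+yK^{3/2}/m\big)}\le\frac{Ky}{m}.$$
Our main result is the following.

**Theorem 2** *For every $P$, every $k\ge1$ and every $\delta\le1/3$,*
$$\forall^\delta S\ \ \forall m\ge1\qquad |G_k(m)-M_k(m)|\le\sigma_k\frac{\sqrt{2\ell}+C}{\sqrt m}+C\,R(m,\ell).$$

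Note that the bound holds at any sample size chosen after looking at the data. For $m\ge\ell^2K^{3/2}$ the second term can be absorbed into the first, leaving
$$\frac{\sigma_k}{\sqrt m}\left(\sqrt{2\ln\frac{\sqrt{k+1}}\delta}+C\right).$$
Replacing $\delta$ by $\delta/(K(K+1))$ makes the theorem hold for all $k\ge1$ simultaneously, and changes $\ell$ by at most a constant factor.

The proof cuts time into *blocks* $[T,Te^{1/K}]$. During one block, a word whose count is near $k$ receives about one more occurrence. We bound the error uniformly on each block and then divide $\delta$ among the blocks, as in [4, 8].

The usual division is fixed in advance, and this produces $\ln\ln m$. We instead give each block a share proportional to a bound on its variance. A block with a small share then also has a small variance, and the two effects compensate. The shares depend on $P$, but the resulting interval does not.

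To bound the variance of a block we use a slight enlargement of $\mu$:
$$h(\lambda)=\pi(\lambda)\,e^{(\lambda-4K)_+/2},\qquad H(t)=\sum_wP_w\,h(tP_w).$$

**Lemma 3**

*(a) For $0\le x\le1/4$ and $j\in\{0,1,2\}$, we have $(K+\lambda)^je^{x(K+\lambda)}\pi(\lambda)\le CK^je^{5Kx}h(\lambda)$.*

*(b) We have $\mu(t)\le H(t)\le K^{-1/2}$. Also, $H(t)\le eH(T)$ for $T\le t\le Te^{1/K}$.*

*(c) If $k\ge1$ and $T_i=T_0e^{i/K}$ with $T_0>0$, then $\sum_{i\ge0}H(T_i)\le4e$.*

**Proof:** For (a), let $d=(\lambda-4K)_+$. Then $K+\lambda\le5K+d$ and $(5K+d)^j\le CK^je^{d/4}$.

For (b), note that $(\ln h)'\le-1/4$ beyond $4K$, so $\sup h=\sup\pi$. Also $h(\lambda)/\lambda^k$ is decreasing, and hence so is $H(t)/t^k$.

For (c), we have $\int_0^\infty\pi(\lambda)\,d\lambda/\lambda=1/k$. The decay just noted gives $\int_{4K}^\infty h(\lambda)\,d\lambda/\lambda\le1/K$. Since the $P_w$ sum to one,
$$\int_0^\infty H(t)\,\frac{dt}t=\int_0^\infty h(\lambda)\,\frac{d\lambda}\lambda\le\frac2k .$$
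By (b), $H(T_i)\le eK\int_{T_ie^{-1/K}}^{T_i}H(t)\,dt/t$. The sum is therefore at most $2eK/k\le4e$. ∎

Part (c) is the only step that needs $k\ge1$. The remaining lemmas of this section hold for all $k\ge0$. The first is a form of Bennett's inequality.

**Lemma 4** *Let $b\ge1$ and $W,z>0$. Suppose that $\mathbf Ee^{\theta X}\le4\exp(W\theta^2e^{b\theta}/2)$ for $0\le\theta\le K/b$. Then, with probability at least $1-4e^{-z}$,*
$$X\le\sqrt{2Wz}+C_b\Big(\frac z{\ln(e+z/W)}+\frac zK\Big),$$
*where $C_b$ depends only on $b$.*

**Proof:** For each permitted $\theta>0$, Markov's inequality gives $X\le z/\theta+W\theta e^{b\theta}/2$ with the stated probability. Let $x=z/W$.

If $x\le1/(2b^2)$, take $\theta=\sqrt{2x}$. Then $e^{b\theta}\le1+2b\theta$, so the bound is at most $\sqrt{2Wz}+2bz$. This suffices because $\ln(e+x)\le2$.

Otherwise take $\theta=b^{-1}\min\{K,\frac12\ln(e+x)\}$. The term $z/\theta$ has the required form. The other term is at most $zx^{-1}\sqrt{e+x}\,\ln(e+x)\le C_bz/\ln(e+x)$. ∎

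Next we bound the moment generating function of $Z(t)$ without losing a constant in the variance.

**Lemma 5** *If $v(t)\le u$ and $KH(t)\le4eu$, then for $|x|\le1/16$,*
$$\ln\mathbf Ee^{xZ(t)}\le\tfrac12\,tux^2e^{CK|x|}.$$

**Proof:** Fix a word, and write $\lambda=tP_w$, $\mu=\mu(t)$ and $\lambda'=\lambda e^{-x\mu}$. Weighting by $e^{-x\mu N_w}$ turns a Poisson law of mean $\lambda$ into one of mean $\lambda'$. Hence
$$\mathbf Ee^{x(Y_w-\mu\tilde N_w)}=\exp\!\big(\lambda(e^{-x\mu}-1+x\mu)\big)\,\big(1+\lambda\pi(\lambda')B\big),$$
where
$$B=e^{-x\mu}\frac{e^{Kx}-1}K+\frac{e^{-\lambda x}-1}\lambda=\int_0^x\big(e^{Kr-x\mu}-e^{-\lambda r}\big)\,dr .$$
Let $\omega=(K+\lambda)|x|$. Both exponents in the integral are at most $2\omega$ in absolute value, and so is $\ln(\pi(\lambda')/\pi(\lambda))$. Taylor's theorem gives
$$\pi(\lambda')B\le\pi(\lambda)\Big[\tfrac12(K+\lambda-2\mu)x^2+C|x|\omega^2e^{4\omega}\Big].$$
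Also $e^{-x\mu}-1+x\mu\le\mu^2x^2/2+\mu|x|^3$.

Multiply over words, using $1+a\le e^a$, and using Fatou's lemma if there are infinitely many words. By Lemma 3(a),
$$\ln\mathbf Ee^{xZ(t)}\le\tfrac12\,tv(t)x^2+CtK^2H(t)|x|^3e^{20K|x|}\le\tfrac12\,tux^2\big(1+CK|x|e^{20K|x|}\big).$$
The lemma follows. ∎

To control movement within a block we use a standard symmetrization bound for weighted empirical distribution functions; compare [12].

**Lemma 6** *Let $I$ be an interval and let $\tau_w\in I\cup\{\infty\}$ be independent, with $q_w=\Pr(\tau_w<\infty)$. Let $\beta_w\ge0$ satisfy $\sum_wq_w\beta_w<\infty$, and put*
$$X=\sup_{t\in I}\Big|\sum_w\beta_w\big(\mathbf 1\{\tau_w\le t\}-\Pr(\tau_w\le t)\big)\Big| .$$
*Then $\mathbf Ee^{\theta X}\le4\exp\big(2\theta^2\sum_wq_w\beta_w^2e^{2\theta\beta_w}\big)$ for $\theta\ge0$.*

**Proof:** The series converges uniformly almost surely, so by Fatou's lemma we may assume it is finite. Symmetrizing with independent random signs $\epsilon_w$ gives
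$$\mathbf Ee^{\theta X}\le\mathbf E\exp\Big(2\theta\sup_t\Big|\sum_w\epsilon_w\beta_w\mathbf 1\{\tau_w\le t\}\Big|\Big).$$
Given the $\tau_w$, these are partial sums of independent symmetric variables. By Lévy's inequality, the tail of their largest absolute value is at most twice the tail of the absolute value of the full sum. The conditional expectation is thus at most $4\prod_{w:\tau_w<\infty}\cosh(2\theta\beta_w)$. Now average over the $\tau_w$ and use $\cosh a-1\le a^2e^a/2$. ∎

We record two facts about $R$. First, it is an increasing function of $y/m$, and multiplying $y/m$ by $a\ge1$ multiplies $R$ by at most $a$. Second,
$$mR(m,y)\ge\frac{Ky}{\ln(e+K^{3/2})}\ge cK^{1/4}y\qquad\text{for }y\le m.\tag{2}$$

Call $u$ *admissible* for the block $J=[T,Te^{1/K}]$ if $KH(T)/4\le u\le\sigma_k^2$ and $v(t)\le u$ throughout $J$.

**Lemma 7** *There is a universal $c_0\in(0,1)$ with the following property. Let $u$ be admissible for $J$, and let $1\le y\le c_0T$. With probability at least $1-Ce^{-y}$, for every $t\in J$ the sample size $m=N(t)$ satisfies $|m-t|\le T/2$ and*
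$$|G_k(m)-M_k(m)|\le\sqrt{\frac{2uy}m}+\frac{C\sigma_k}{\sqrt m}+CR(m,y).$$

**Proof:** Put $\Gamma=\sqrt{uT}+TR(T,y)$. Eq. (2) and $u\le2\sqrt K$ give $(1+\sqrt u)y\le C\Gamma$. Lemma 3(b) gives $KH\le4eu$ on $J$.

Bernstein's maximal inequality states that $\sup_{t\le L}|\tilde N(t)|\le\sqrt{2Lz}+z$ with probability at least $1-2e^{-z}$. So, for small enough $c_0$, with probability at least $1-2e^{-y}$,
$$\sup_{t\le eT}|\tilde N(t)|\le C\sqrt{Ty}\le T/2 .\tag{3}$$

Cut $J$ into $n=\lceil y\rceil$ equal cells, each of length at most $2T/(Kn)$. Let $z=y+\ln n$, so that $y\le z\le2y$. Fix a cell $I$ with left endpoint $s$, and write $\Delta f=f(t)-f(s)$. We claim that, with probability at least $1-Ce^{-z}$, the following hold for all $t\in I$:
$$|Z(s)|\le\sqrt{2suz}+C\Gamma,\tag{4}$$
$$K|\Delta\tilde F|+T|\Delta\tilde U|\le C\Gamma,\tag{5}$$
$$T|\tilde U(s)|\le C\sqrt{uTy}+C\Gamma,\tag{6}$$
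$$|\Delta\tilde N|\le C\big(\sqrt{T/K}+y\big).\tag{7}$$

Eq. (7) is again Bernstein's inequality. For the others we apply Lemma 4 with a universal $b$ and with $W\le CuT/K^2\le CTK^{-3/2}$. Its conclusion then implies $KX\le K\sqrt{2Wz}+C\Gamma$.

For Eq. (4), Lemma 5 allows $X=\pm Z(s)/K$ and $W=su/K^2$.

For Eq. (5), write each of $\Delta F$ and $(T/K)\Delta U$ as entries minus exits. This gives sums of the kind in Lemma 6. Here $\tau_w$ is the time at which $N_w$ passes from $j$ to $j+1$ if that happens in $I$, and $\tau_w=\infty$ otherwise. Thus $q_w=\int_IP_w\pi_j(rP_w)\,dr$. The cases are:

- for $F$, we have $j\in\{k,K\}$ and $\beta_w=1$;
- for $U$, we have $j\in\{k-1,k\}$ and $\beta_w=TP_w/K$, with $j=-1$ omitted.

In each case, for $r\in I$ and $\lambda=rP_w$,
$$\beta_w\le1+\lambda/K,\qquad\pi_j(\lambda)\beta_w^2\le(1+\lambda/K)^2\pi(\lambda).$$
Lemma 3(a) therefore gives, for $\theta\le K/8$,
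$$\sum_wq_w\beta_w^2e^{2\theta\beta_w}\le Ce^{10\theta}\int_IH(r)\,dr\le Ce^{10\theta}\frac{uT}{K^2n}.$$
We may take $W=CuT/(K^2n)$. Then $K\sqrt{2Wz}\le C\sqrt{uT}$, which proves Eq. (5).

For Eq. (6), use Lemma 6 with $\beta_w=TP_w/K$, setting $\tau_w=s$ if $N_w(s)=k$ and $\tau_w=\infty$ otherwise. With $\lambda=sP_w$ we have $q_w\beta_w^2\le(T/K)P_w\pi(\lambda)\lambda/K$. Lemma 3(a) then allows $W=CuT/K^2$. This proves the claim.

By the union bound, with probability at least $1-Ce^{-y}$, Eq. (3) holds and Eqs. (4)–(7) hold in every cell. Assume that they do. The right side of Eq. (1) equals
$$Z(s)+K\Delta\tilde F-N(t)\Delta\tilde U-(N(t)-s)\tilde U(s)-\mu(t)\Delta\tilde N-\tilde N(s)\Delta\mu .$$
Each of the five terms after $Z(s)$ is at most $C\Gamma$ in absolute value:

- For the first two, use Eq. (5) and $N(t)\le4T$.
- For the third, use Eq. (6) and $|N(t)-s|/T\le C(1/y+\sqrt{y/T})$. The product is at most $C(\sqrt{uT}+\sqrt u\,y+\Gamma)$.
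- For the fourth, use Eq. (7) and $\mu(t)\le\min\{1,C\sqrt{u/K}\}$, which follows from $\mu(t)\le\min\{1,4eu/K\}$.
- For the fifth, $r|\mu'(r)|\le\sum_wP_w(K+rP_w)\pi(rP_w)\le Cu$ on $J$. Hence $|\Delta\mu|\le Cu/(Kn)$, and Eq. (3) bounds the product by $C\sqrt{uT}$.

So $m|G_k(m)-M_k(m)|\le\sqrt{2suz}+C\Gamma$. Eq. (3) gives $\sqrt s\le\sqrt m+C\sqrt y$, and we have $\sqrt{2z}\le\sqrt{2y}+1$. The bound is therefore at most $\sqrt{2muy}+C\Gamma$. Dividing by $m\in[T/2,4T]$ finishes the proof. ∎

We now combine the blocks. In the next lemma, $a_i$ determines the share of $\delta$ given to block $i$.

**Lemma 8** *There is a universal $C_0\ge2$ with the following property. Let $T_i=C_0(K+\ell)e^{i/K}$ for $i\ge0$, and let $u_i$ be admissible for $[T_i,T_{i+1}]$. Suppose that*
$$K^{-1/2}e^{-i/K}\le a_i\le1,\qquad\sum_ia_i\le15\sqrt K .$$
*Then, with probability at least $1-\delta$, for every $m\ge2T_0$ there is an $i$ with $T_i\le2m$ and*
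$$|G_k(m)-M_k(m)|\le\sqrt{\frac{2u_i(\ell+\ln(1/a_i))}m}+\frac{C\sigma_k}{\sqrt m}+CR(m,\ell).$$
*For $m<2T_0$ we always have $|G_k(m)-M_k(m)|\le CR(m,\ell)$.*

**Proof:** Apply Lemma 7 to block $i$ with $y_i=\ell+\ln(1/a_i)+C_1$. The failure probabilities sum to at most $15Ce^{-C_1}\delta$, which is at most $\delta$ for a suitable $C_1$. Write $x=i/K$. Then $y_i\le2\ell+x+C_1$, so $y_i\le c_0T_i$ once $C_0$ is large.

If no block fails, then $N(T_0)<2T_0$. Every $m\ge2T_0$ therefore equals $N(t)$ for some $t$ in some block $i$, and $m\ge T_i/2$. The constant $C_1$ contributes at most $C\sigma_k/\sqrt m$ to the bound of Lemma 7.

It remains to bound $R(m,y_i)$. If $x\le2\ell$, then $y_i\le C\ell$ and $R(m,y_i)\le CR(m,\ell)$. If $x>2\ell$, then $y_i\le Cx$ and $m\ge Ke^x\ge K^{3/2}e^{x/2}$. In that case
$$R(m,y_i)\le\frac{CKx}m\le\frac{CK^{1/4}xe^{-x/4}}{\sqrt m}\le\frac{C\sigma_k}{\sqrt m}.$$

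Finally, let $m<2T_0\le4C_0\max\{K,\ell\}$. If $\ell\ge K$, then $R(m,\ell)\ge cR(\ell,\ell)\ge c$ by Eq. (2). If $\ell<K$, then $R(m,\ell)\ge c\ell/\ln(e+\ell\sqrt K)\ge c$, because $\sqrt K\le e^\ell$. The error is at most one, so the last assertion follows. ∎

**Proof of Theorem 2:** Take
$$a_i=\max\big\{\sqrt K\,H(T_i),\ K^{-1/2}e^{-i/K}\big\}.$$
Lemma 3(b) and (c) give $a_i\le1$ and $\sum_ia_i\le(4e+2)\sqrt K$. On block $i$, Lemmas 1 and 3 give
$$v(t)\le CKH(T_i)\le C_2\sigma_k^2a_i$$
for a universal $C_2\ge1$. Also $KH(T_i)\le e\sigma_k^2a_i$. Hence $u_i=\sigma_k^2\min\{1,C_2a_i\}$ is admissible. For every $i$,
$$u_i\big(\ell+\ln(1/a_i)\big)\le\sigma_k^2\big(\ell+C_2a_i\ln(1/a_i)\big)\le\sigma_k^2(\ell+C_2).$$
The theorem now follows from Lemma 8. ∎

## 4 A BOUND ON THE MISSING MASS

For $k=0$ the integral in the proof of Lemma 3(c) diverges. To see why this matters, suppose that half the mass sits on one word and the rest is spread over a huge number of words. For a long time $M_0$ stays near $1/2$, while $G_0$ behaves like the fraction of heads of a fair coin. The next theorem shows that this coin accounts for the whole iterated logarithm.

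**Theorem 9** *For every $P$ and every $\delta\le1/3$, with $\ell=\ln(1/\delta)$,*
$$\forall^\delta S\ \ \forall m\ge1\qquad|G_0(m)-M_0(m)|\le\max\left\{\sigma_0\sqrt{\frac{2\ell}m},\ \sqrt{\frac{\ell+\ln\ln(em)}{2m}}\right\}+\frac C{\sqrt m}+\frac{C\ell}m .$$

Note that the two rates are combined by a maximum. The worst-case variance $\sigma_0^2$ multiplies only $\ell$, while the iterated logarithm carries the variance $1/4$ of the coin.

**Proof:** Let $b(t)=\sum_wP_w\,tP_we^{-tP_w}\le1$. Then
$$v(t)=\mu(t)(1-\mu(t))+b(t)\le\tfrac14+b(t).$$
The function $b(t)/t$ is decreasing, and $\int_0^\infty b(t)\,dt/t=1$. The supremum $b_i$ of $b$ on block $i$ is at most $e^2\int_{T_i/e}^{T_i}b(t)\,dt/t$, so $\sum_ib_i\le e^2$. Take
$$a_i=\max\Big\{b_i,\ e^{-i},\ \frac1{(i+1)\ln^2(i+e)}\Big\},\qquad u_i=\min\{\sigma_0^2,\ \tfrac14+a_i\}.$$
Then $a_i\le1$ and $\sum_ia_i\le e^2+2+4<15$. Since $H\le1$, each $u_i$ is admissible, and Lemma 8 applies.

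Write $L=\ln(1/a_i)$. There are three cases:

- If $a_i>1/20$, then $u_i(\ell+L)\le\sigma_0^2(\ell+3)$.
- If $a_i\le1/20$ and $L\le\ell$, then $u_i(\ell+L)\le0.6\,\ell\le\sigma_0^2\ell$.
- If $L>\ell$, then $u_i(\ell+L)\le(\ell+L)/4+2a_iL\le(\ell+L)/4+1$.

Let $\Lambda=\ln\ln(em)$. Since $T_i\le2m$, we have $i\le\ln m$. Hence
$$L\le\Lambda+2\ln(1+\Lambda)\le\Lambda+2\sqrt\Lambda,$$
which gives $\sqrt{\ell+L}\le\sqrt{\ell+\Lambda}+1$. Substituting into Lemma 8 and using $R(m,\ell)\le\ell/m$ proves the theorem. ∎

## 5 LOWER BOUNDS

In this section the vocabulary is infinite, although every distribution we construct has finite support. We first show that the leading term $\sigma_k\sqrt{2\ell/m}$ is exact for Good-Turing. This includes the factor $\sqrt K$ inside the logarithm.

**Theorem 10** *For every $k\ge0$, $\delta\le1/3$ and $m_0$, there is a uniform distribution under which, with probability greater than $\delta$, some $m\ge m_0$ satisfies*
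$$|G_k(m)-M_k(m)|\ge\sigma_k\frac{\sqrt{2\ell}-C}{\sqrt m}.$$

**Proof:** Let $n=\max\{1,\lceil\frac15\sqrt{k/\ell}\,\rceil\}$, and let $\lambda_j=\lambda_*+5j$ for $0\le j<n$. Take $P$ uniform on $d$ words. Put $t_j=d\lambda_j$ and $m_j'=N(t_j)$, and let $d\to\infty$.

The right side of Eq. (1) differs from $Z(t_j)$ by $\tilde N(t_j)\tilde U(t_j)$, which is bounded in probability. Also $m_j'/t_j\to1$ in probability. By the central limit theorem, the variables $\sqrt{m_j'}\,(G_k(m_j')-M_k(m_j'))$ converge jointly to a centered Gaussian vector with variances $g(\lambda_j)$.

These variances are nearly maximal. If $j\ge1$, then $k\ge1$, and $\Delta=5j$ is at most $\sqrt{k/\ell}$. Since $k<\lambda_*<k+1$,
$$\frac{\pi(\lambda_j)}{\pi(\lambda_*)}=\exp\Big(-\int_{\lambda_*}^{\lambda_j}\frac{r-k}r\,dr\Big)\ge e^{-\Delta(\Delta+1)/k}\ge e^{-2/\ell}.$$
The factor $K+\lambda-\pi(\lambda)$ increases for $\lambda\ge k$, so $g(\lambda_j)\ge\sigma_k^2e^{-2/\ell}$.

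The covariances are nonpositive. Consider one word at the times corresponding to $\lambda=\lambda_i$ and $\lambda'=\lambda_j=\lambda+\Delta$, where now $\Delta=5(j-i)\ge5$. Use primes for the later time. Conditioning on the earlier count gives
$$\mathbf E\,Y_wY_w'=\lambda\pi(\lambda)e^{-\Delta}(K+\lambda-k\Delta).$$
We also have $\operatorname{Cov}(Y_w,N_w')=\lambda\pi(\lambda)$ and $\operatorname{Cov}(N_w,Y_w')=\lambda\pi(\lambda')$. The contributions of this word to $Z(t_i)$ and $Z(t_j)$ therefore have covariance
$$\lambda\pi(\lambda)\big[e^{-\Delta}(K+\lambda-k\Delta)-\pi(\lambda')\big].$$
This is nonpositive because $K+\lambda\le3k+2\le5k$.

Let $x=\sqrt{2\ell}-D-1$, with $D$ a large universal constant. We may assume $x>0$, since otherwise the theorem is trivial. The probability $Q$ that a standard normal variable exceeds $x$ satisfies
$$Q\ge ce^{-(x+1)^2/2}\ge ce^{-\ell+D\sqrt{\ell/2}}.$$
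Since $n\ge c\sqrt{K/\ell}$, we have $nQ\ge3\delta$ for large $D$.

Slepian's inequality [16] shows that $n$ jointly Gaussian standard variables with nonpositive correlations all stay below $x$ with probability at most $(1-Q)^n$. In the limit, then, some coordinate exceeds $\sigma_ke^{-1/\ell}x\ge\sigma_k(x-\sqrt2)$ with probability at least $1-e^{-3\delta}>\delta$. It suffices to take $d$ large. ∎

The next bound is not asymptotic. It shows that the term $R$ in Theorem 2 is also needed, even if the sample size is only allowed to double.

**Theorem 11** *There are universal constants $c,\delta_0,C_3>0$ with the following property. For every $k\ge0$, $\delta\le\delta_0$ and $m\ge C_3K$, there is a distribution under which, with probability greater than $\delta$, some $m'\in[m,2m]$ satisfies*
$$|G_k(m')-M_k(m')|\ge c\,\rho,\qquad\rho=\min\big\{1,\ \sigma_k\sqrt{\ell/m}+R(m,\ell)\big\}.$$

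**Proof:** Take $d=\lceil2m/(5K)\rceil$ light words of probability $1/(3d)$ each, and one heavy word of probability $2/3$. Let $n=\lfloor\sqrt K\rfloor$ and $t_j=3d(K+j)$ for $0\le j<n$.

For large $C_3$, all the $t_j$ lie in $[1.2m,1.6m]$. Hence all the $N(t_j)$ lie in $[m,2m]$ except with probability $e^{-c_1m}$, for a universal $c_1\in(0,1)$. We may assume $\ell\le c_1m$, so that this probability is at most $\delta$. Indeed, otherwise we increase $\delta$ until $\ell=c_1m$. For large $C_3$ the new value is still at most $\delta_0$, and the new $\rho$ is at least a constant by Eq. (2).

*A coupling.* For each light word take two Poisson processes $N_w^+,N_w^-$ of rate $1/(3d)$ and a random sign $\epsilon_w$. Take one further process $N_*$ of rate $1/3$. All of these are independent. Form a sample $S(\epsilon)$ by giving the arrivals of $N_w^{\epsilon_w}$ to $w$, and all remaining arrivals to the heavy word. Both $S(\epsilon)$ and $S(-\epsilon)$ have the correct law, and they share the process $N$.

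Let $E_j(\epsilon)$ be the value of Eq. (1) at time $t_j$ for $S(\epsilon)$. The event $N_*(t_0)>K$ has probability at least $1/2$. On this event the heavy word contributes nothing, and $E_j(\epsilon)-E_j(-\epsilon)$ equals
$$D_j=\sum_w\epsilon_w\big[f_j(N_w^+(t_j))-f_j(N_w^-(t_j))\big],\qquad f_j(a)=K\mathbf 1\{a=K\}-\frac{N(t_j)}{3d}\mathbf 1\{a=k\}.$$

Let $A_j$ be the set of light words with $N_w^+(t_j)=K$ and $N_w^-(t_0)>K$, and, if $j\ge1$, with $N_w^+(t_{j-1})=k-1$. These sets are disjoint. A word in $A_j$ has coefficient $K$ in $D_j$ and coefficient $0$ in every earlier $D_i$. By Stirling's formula, each light word lies in $A_j$ with probability at least $q=c_2/\sqrt K$, for a universal $c_2>0$. Put $\nu=dq$, which is of order $mK^{-3/2}$.

*Choice of parameters.* If $\delta_0$ is small, there are positive integers $r,s$ with
$$Kr\sqrt s\ge cm\rho,\qquad e^{-3r}\Pr\big(\mathrm{Bin}(d,q)\ge rs\big)\ge48e^{-\ell}.\tag{8}$$

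If $\nu\ge\ell$, take $r=\lfloor\ell/6\rfloor$ and $s=\lfloor\nu/r\rfloor$. Then $r\sqrt s\ge c\sqrt{\nu\ell}\ge c\ell$, which gives the first inequality. A binomial variable is at least the integer part of its mean with probability at least $1/2$. The left side of the second inequality is thus at least $e^{-\ell/2}/2$.

If $\nu<\ell$, let $r_0=\ell/(8\ln(e+\ell/\nu))$. Take $s=1$ and $r=\min\{d,\max\{1,\lfloor r_0\rfloor\}\}$. The first inequality holds because $Kd\ge cm$, $Kr_0\ge cmR(m,\ell)$ and $r_0\ge c\sqrt{\nu\ell}$. When $r=1$, the second holds because $e^{-3}q=e^{-3}c_2e^{-\ell}/\delta$. When $r\ge2$, split the trials into $r$ groups of size at least $d/(2r)$. Every group contains a success with probability at least
$$\big(1-e^{-\nu/(2r)}\big)^r\ge(1+2r/\nu)^{-r}\ge e^{-\ell/8}.$$
Since also $e^{-3r}\ge e^{-3\ell/8}$, this proves Eq. (8).

*A large deviation.* Condition on all the Poisson processes. Reveal the signs outside $\bigcup_jA_j$ first, and then those in $A_0,A_1,\ldots$ in order. The value of $D_j$ is known once the signs in $A_j$ are revealed.

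If $|A_j|\ge rs$, split $A_j$ into $r$ groups of size at least $s$. By the Paley-Zygmund inequality, the signs of a group sum to at least $\sqrt s/2$ in a prescribed direction with probability at least $3/32>e^{-3}$. Choose the direction of the part of $D_j$ already revealed. Then $|D_j|\ge Kr\sqrt s/2$ with conditional probability at least $e^{-3r}$. Given the processes, the probability that this fails for every $j$ is at most
$$\prod_j\big(1-e^{-3r}\mathbf 1\{|A_j|\ge rs\}\big).$$

The sizes $|A_j|$ are multinomial counts independent of $N_*$. Multinomial counts are negatively associated [10], so the expected product of these nonnegative decreasing functions is at most the product of their expectations. By Eq. (8), that is at most $\exp(-48ne^{-\ell})\le e^{-24\delta}$. Using the symmetry between $\epsilon$ and $-\epsilon$, we obtain
$$\Pr\Big(\max_j|E_j(\epsilon)|\ge Kr\sqrt s/4\Big)\ge\tfrac14\big(1-e^{-24\delta}\big)\ge3\delta .$$
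Removing the event that some $N(t_j)$ lies outside $[m,2m]$ leaves probability at least $2\delta$. ∎

Finally, the coefficient of the iterated logarithm in Theorem 9 cannot be reduced by any estimator. The proof reduces the problem to estimating the bias of a coin, where the need for an iterated logarithm goes back to Farrell [6].

**Theorem 12** *For each $m$, let $\hat M(m)$ be any function of the first $m$ draws. For all $\alpha,\gamma\in(0,1)$ and every $m_0$, there is a distribution under which, with probability greater than $\gamma$, some $m\ge m_0$ satisfies*
$$|\hat M(m)-M_0(m)|\ge\alpha\sqrt{\frac{\ln\ln m}{2m}} .$$

**Proof:** Let $\varepsilon=(1-\alpha)/5$ and fix an integer $A\ge3/\varepsilon^2$. For $j\ge1$ put $m_j=A^j$ and $r_j=\sqrt{\ln\ln m_j/(2m_j)}$.

Draw $\theta$ uniformly from $[0,1]$. Give one heavy word probability $1-\theta$, and give each of $d$ light words probability $\theta/d$. Let $\mathcal F_j$ be generated by the first $m_j$ draws, and let $x_j$ be the fraction of those draws that are light.

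The posterior law of $\theta$ given $\mathcal F_j$ is a beta law. By Stirling's formula its density is at least $c\sqrt{m_j}\exp(-m_j\mathrm{KL}(x_j\|\theta))$, where $\mathrm{KL}$ is the binary relative entropy. Choose $\eta\in(0,1/8)$ so that $\mathrm{KL}(x\|\theta)\le2(1+\varepsilon)(x-\theta)^2$ whenever $x$ and $\theta$ are within $3\eta$ of $1/2$.

One of the two intervals $x_j\pm[(1-2\varepsilon)r_j,(1-\varepsilon)r_j]$ is at distance at least $(1-2\varepsilon)r_j$ from $\hat M(m_j)$. So if $|x_j-\frac12|\le2\eta$ and $j$ is large,
$$\Pr\big(|\theta-\hat M(m_j)|\ge(1-2\varepsilon)r_j\ \big|\ \mathcal F_j\big)\ge c\,\varepsilon r_j\sqrt{m_j}\,(\ln m_j)^{-(1-\varepsilon)}\ge1/j .\tag{9}$$

Define the events
$$B_j=\{|x_{j+1}-\theta|>\varepsilon r_j\},\qquad E_j=\{|x_{j+1}-\hat M(m_j)|\ge(1-3\varepsilon)r_j\}.$$
Hoeffding's inequality gives $\Pr(B_j)\le2(\ln m_j)^{-A\varepsilon^2}\le2j^{-3}$.

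Call $j$ *regular* if $|x_j-\frac12|\le2\eta$ and $\Pr(B_j\mid\mathcal F_j)\le1/(2j)$. At a large regular $j$, Eq. (9) gives $\Pr(E_j\mid\mathcal F_j)\ge1/(2j)$. Regularity of $j$ is determined by $\mathcal F_j$, and $E_j$ is determined by $\mathcal F_{j+1}$. So for large $j_0$, the probability that every $j\in[j_0,j_1]$ is regular and none of these $E_j$ occurs is at most $\prod_{j=j_0}^{j_1}(1-\frac1{2j})$.

By Markov's inequality, the second condition for regularity fails with probability at most $4j^{-2}$. Now condition on $|\theta-\frac12|\le\eta$. Then $E_j\setminus B_j$ occurs at some regular $j\in[j_0,j_1]$, except with probability at most
$$\frac1{2\eta}\left[\sum_{j\ge j_0}\big(2e^{-2m_j\eta^2}+4j^{-2}+2j^{-3}\big)+\prod_{j=j_0}^{j_1}\Big(1-\frac1{2j}\Big)\right].$$
Choose $j_0$ with $m_{j_0}\ge m_0$, and then $j_1$, so that this is less than $1-\gamma$. Neither choice depends on $d$, so we may then take $d\ge m_j/(\varepsilon r_j)$ for all $j\le j_1$.

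At a regular $j$ the heavy word has been seen, and hence $|M_0(m_j)-\theta|\le m_j/d\le\varepsilon r_j$. On $E_j\setminus B_j$ it follows that
$$|\hat M(m_j)-M_0(m_j)|\ge(1-5\varepsilon)r_j=\alpha r_j .$$
This happens with probability greater than $\gamma$ on average over $|\theta-\frac12|\le\eta$, and therefore for some fixed $\theta$. ∎

## References

[1] J. Acharya, Y. Bao, Y. Kang and Z. Sun. Improved bounds for minimax risk of estimating missing mass. In *IEEE International Symposium on Information Theory*, 2018.

[2] A. Ben-Hamou, S. Boucheron and M. I. Ohannessian. Concentration inequalities in the infinite urn scheme for occupancy counts and the missing mass, with applications. *Bernoulli*, 23, 2017.

[3] M. Chebunin and S. Zuyev. Functional central limit theorems for occupancies and missing mass process in infinite urn models. arXiv:1906.10949, 2019.

[4] D. A. Darling and H. Robbins. Confidence sequences for mean, variance, and median. *Proceedings of the National Academy of Sciences*, 58, 1967.

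[5] E. Drukh and Y. Mansour. Concentration bounds for unigram language models. *Journal of Machine Learning Research*, 6:1231–1264, 2005.

[6] R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*, 35, 1964.

[7] I. J. Good. The population frequencies of species and the estimation of population parameters. *Biometrika*, 40:237–264, 1953.

[8] S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Annals of Statistics*, 49, 2021.

[9] A. Iksanov and V. Kotelnikova. A law of the iterated logarithm for small counts in Karlin's occupancy scheme. arXiv:2310.06087, 2023.

[10] K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Annals of Statistics*, 11, 1983.

[11] S. Karlin. Central limit theorems for certain infinite urn schemes. *Journal of Mathematics and Mechanics*, 17, 1967.

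[12] M. B. Marcus and J. Zinn. The bounded law of the iterated logarithm for the weighted empirical distribution process in the non-i.i.d. case. *Annals of Probability*, 12, 1984.

[13] D. McAllester and L. Ortiz. Concentration inequalities for the missing mass and for histogram rule error. *Journal of Machine Learning Research*, 4, 2003.

[14] D. McAllester and R. E. Schapire. On the convergence rate of Good-Turing estimators. In *Proceedings of the Thirteenth Annual Conference on Computational Learning Theory*, 2000.

[15] A. Painsky. Convergence guarantees for the Good-Turing estimator. *Journal of Machine Learning Research*, 23(279):1–37, 2022.

[16] D. Slepian. The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal*, 41, 1962.

[17] J. Yi and L. You. The price of similarity in Good-Turing estimation. arXiv:2611.38912, 2026.

[18] J. Yi and L. You. Minimax missing-mass estimation beyond uniformity. arXiv:2612.09184, 2026.
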